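\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumerate,esint}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\MTW}{\mathfrak{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

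\begin{document}

\title[Curvature and the stability of optimal transport maps]
{Curvature and the sharp stability\\ of optimal transport maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix a smooth positive probability density $\rho$ on a closed Riemannian manifold of dimension at least two. We show that the best H\"older exponent of the optimal transport map from $\rho$, as a function of the target measure in the distance $W_2$, depends on the sign of the sectional curvature. For arbitrary targets in a weak neighborhood of $\rho$, this exponent is $1/2$ in positive curvature, $1/3$ on flat manifolds, and strictly less than $1/3$ as soon as one sectional curvature is negative. On the round two-sphere and on real, complex and quaternionic projective spaces with their volume measures, it is $1/2$ with no restriction on the targets. Thus the exponent $1/2$, which was conjectured and then disproved in Euclidean space, is the correct one in positive curvature.
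\end{abstract}
\maketitle
\tableofcontents

\section{Introduction and main results}

\subsection{Motivation and setting}

Throughout, $M$ is a smooth, closed, connected Riemannian manifold of dimension $d\geq2$, the cost is $c(x,y)=\frac12\dist(x,y)^2$, and $\rho$ is a probability measure with a smooth positive density. By McCann's theorem \cite{Mc}, each $\mu\in\Prob(M)$ is the image of $\rho$ under a unique optimal map
\[
T_\mu(x)=\exp_x(-\nabla\phi_\mu(x)).
\]
The Kantorovich potential $\phi_\mu$ is $c$-concave, that is, of the form $\psi^c=\inf_y(c(\cdot,y)-\psi(y))$. We normalize it by $\int\phi_\mu\dd\rho=0$.

Kitagawa, Letrouit and M\'erigot \cite{KLM} proved that $\mu\mapsto T_\mu$ is H\"older continuous on every such manifold. Their exponent is the one that was then known in $\R^d$, and the geometry only enters their constant. They left open the value of the best exponent, which is at most $1/2$. In $\R^d$, for the uniform measure on a convex body and the distance $W_2$, Letrouit \cite{Le} conjectured that it equals $1/2$. The answer turned out to be $1/3$ \cite{OAI}.

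We show here that the best exponent is not the same on all manifolds. Positive curvature raises it to $1/2$, and negative curvature pushes it below the Euclidean value.

\subsection{Main results}

\begin{definition}
The \emph{stability exponent} $\alpha(\K)$ of a set $\K\subset\Prob(M)$ is the supremum of the $\alpha>0$ for which there is $C$ such that
\begin{equation}\label{e:holder}
\|\dist(T_\mu,T_\nu)\|_{L^2(\rho)}\leq C\,W_2(\mu,\nu)^\alpha\qquad\text{for all }\mu,\nu\in\K.
\end{equation}
\end{definition}

We write $\K_\eta=\{\mu\in\Prob(M):W_2(\mu,\rho)\leq\eta\}$. This condition imposes no regularity: finitely supported measures are dense in $\K_\eta$, and their optimal maps are discontinuous.

\begin{theorem}[Main result]\label{t:main}
The following holds for all sufficiently small $\eta>0$.
\begin{enumerate}[(i)]
\item If $M$ has positive sectional curvature, then $\alpha(\K_\eta)=1/2$. More precisely, there is $C>0$ such that for all $\mu,\nu\in\K_\eta$ and $t>0$,
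\begin{align}
\|\phi_\mu-\phi_\nu\|_{L^2(\rho)}&\leq C\,W_2(\mu,\nu),\label{e:pot}\\
t^2\,\rho\bigl(\{\dist(T_\mu,T_\nu)>t\}\bigr)&\leq C\,W_2(\mu,\nu).\label{e:weak}
\end{align}
\item If $M$ is flat, then \eqref{e:pot} holds on $\K_\eta$, and $\alpha(\K_\eta)=1/3$.
\item If some sectional curvature is negative at some point of $M$, then \eqref{e:pot} fails on $\K_\eta$, and
\[
\alpha(\K_\eta)\leq\frac{2d-1}{6d-2}<\frac13 .
\]
\end{enumerate}
\end{theorem}

Inequality \eqref{e:weak} is the square-root estimate in weak $L^2$. Integrating it in $t$, with $\delta=W_2(\mu,\nu)$, gives
\begin{equation}\label{e:Lp}
\begin{aligned}
\|\dist(T_\mu,T_\nu)\|_{L^p(\rho)}&\leq C_p\,\delta^{1/2}\qquad(1\leq p<2),\\
\|\dist(T_\mu,T_\nu)\|_{L^2(\rho)}&\leq C\,\delta^{1/2}\log^{1/2}(2+1/\delta).
\end{aligned}
\end{equation}
On the model spaces, the targets need not be close to $\rho$.

\begin{theorem}[Global estimates]\label{t:global}
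Let $\rho$ be the normalized volume of $M$.
\begin{enumerate}[(i)]
\item If $M$ is the quotient of a round sphere by a nontrivial compact group of isometries acting freely, then \eqref{e:pot} and \eqref{e:weak} hold for all $\mu,\nu\in\Prob(M)$, and $\alpha(\Prob(M))=1/2$.
\item If $M$ is the unit sphere $\Sph^d$, then \eqref{e:pot} holds on $\Prob(M)$ with $C=\sqrt{3/(d-1)}$, and \eqref{e:weak} holds on every compact subset of $\Prob(M)$ containing no Dirac mass.
\item If $M$ is flat, then \eqref{e:pot} holds on $\Prob(M)$, and $\alpha(\Prob(M))=1/3$.
\end{enumerate}
\end{theorem}

Part (i) covers $\mathbb{RP}^n$, $\mathbb{CP}^n$, $\mathbb{HP}^n$ and the lens spaces. In particular it covers the rotation group $SO(3)=\mathbb{RP}^3$ and the round spheres $\Sph^2=\mathbb{CP}^1$ and $\Sph^4=\mathbb{HP}^1$.

Some questions are not settled here. We do not know whether the logarithm in \eqref{e:Lp} is needed, nor the exact exponent in Theorem \ref{t:main}(iii). Non-flat manifolds whose minimal sectional curvature is zero are not treated.

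\subsection{Related works}

The exponent $1/2$ was obtained by Gigli \cite{Gi}, and on manifolds in \cite{AGT}, when one of the two maps is regular. Lipschitz bounds between regular densities are derived in \cite{CDK} by linearizing the Monge--Amp\`ere equation. For arbitrary targets in $\R^d$, Delalande and M\'erigot \cite{DM} obtained the rate $W_1^{1/6}$, and M\'erigot \cite{Me} the sharp rate $W_1^{1/4}$. The sharp rate $W_2^{1/3}$ was proved in \cite{OAI} for uniform measures on convex bodies. Lipschitz estimates for potentials and one-third estimates for maps under log-concavity assumptions are the subject of \cite{LM,Ru,WW}. Our statements on flat manifolds are variants of these Euclidean results and are included for comparison.

Outside Euclidean space, Han and Zhu extended results of \cite{KLM} to metric measure spaces with curvature bounds and to sub-Riemannian manifolds \cite{HZ1,HZ2}. These works carry Euclidean estimates over to other geometries. We know of no earlier result in which curvature improves on the sharp Euclidean exponent for singular targets, or in which negative curvature is shown to lower it.

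Curvature enters through the tensor introduced by Ma, Trudinger and Wang \cite{MTW} to study regularity. Loeper \cite{Lo1} identified it on the diagonal with the sectional curvature. He proved a quantitative maximum principle when it is positive, and showed that contact sets can be disconnected when it is negative. These two ideas underlie inequality \eqref{e:loeper} and Lemma \ref{l:carve} respectively. The positivity of the tensor on the sphere is due to \cite{Lo2,KM}. Disconnected sources were used to produce instability in \cite{Le}.

\subsection{Proof strategy and organization of the paper}

By duality, the response of the potential to a displacement of the target is controlled by $\|\nabla v\|_{L^2(\mu)}$, where $v$ solves a linearized Monge--Amp\`ere equation. A Bochner identity (compare \cite{Ko}) bounds this norm by the $L^2$ norm of the right-hand side. This suffices for \eqref{e:pot}, but it only leads to the exponent $1/3$ for maps. The loss comes from right-hand sides concentrated in the thin regions where the map varies quickly.

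In Section \ref{s:weighted} we insert a weight in the Bochner identity. The weight has to be uniformly concave, in a sense that depends on the map, and we want it to be small on those thin regions. The main observation is that positive curvature provides such weights: they are built from the gaps between the potential and two of its supporting functions. Section \ref{s:pot} proves \eqref{e:pot}, and Section \ref{s:maps} deduces \eqref{e:weak} by a stopping-time argument.

Section \ref{s:examples} contains the examples. In negative curvature, we build a cell of the transport with many small connected components, and we join them in a zigzag along which the effects of small displacements add up.

\subsection{Notation and quoted results}

The letter $C$ denotes constants that do not depend on the targets. We write $\log_x$ for the inverse of $\exp_x$ away from the cut locus, so that $\nabla_xc(x,y)=-\log_xy$. All $c$-concave functions are Lipschitz and semiconcave with constants depending only on $M$, and their oscillation is at most $\frac12\diam(M)^2$.

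We use the following three results of \cite{KLM} (Theorem 1.2, inequalities (4.1)--(4.2), and Proposition 3.3 there):
\begin{align}
\|\phi_\mu-\phi_\nu\|_{L^2(\rho)}&\leq C\,W_1(\mu,\nu)^{1/2},\label{e:klm1}\\
\|\dist(T_\mu,T_\nu)\|_{L^2(\rho)}&\leq C\,\|\phi_\mu-\phi_\nu\|_{L^2(\rho)}^{1/3},\label{e:klm2}\\
\Var_\rho(\psi_1^c-\psi_0^c)&\leq C\int(\psi_1-\psi_0)\dd(\mu_1-\mu_0).\label{e:klm3}
\end{align}
Here $\mu,\nu\in\Prob(M)$ and $\psi_0,\psi_1\in C^0(M)$ are arbitrary, and $\mu_i=\exp(-\nabla\psi_i^c)_\#\rho$. By \eqref{e:klm1}, the map $\mu\mapsto\phi_\mu$ is continuous with values in $C^0(M)$.

\section{A weighted inequality for the linearized Monge--Amp\`ere operator}\label{s:weighted}

\subsection{The Ma--Trudinger--Wang tensor}

For $x\in M$ and $q\in T_xM$ with $|q|<\inj(M)$, set
\[
A_x(q)=\nabla^2_xc(x,y)\big|_{y=\exp_xq},\qquad
\MTW_{x,q}(\xi,\zeta)=-\frac{d^2}{dt^2}\Big|_{t=0}A_x(q+t\zeta)(\xi,\xi).
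\]
The Taylor expansion of the distance gives (see \cite{Lo1})
\begin{equation}\label{e:diag}
\MTW_{x,0}(\xi,\zeta)=\tfrac23\,\mathrm{sec}(\xi,\zeta)\,|\xi\wedge\zeta|^2 .
\end{equation}
Let $e^{-V_x}$ be the density of $\exp_x^*\rho$ with respect to the Lebesgue measure of $T_xM$.

\begin{assumption}\label{a:main}
There are constants $0<R'<R\leq\inj(M)$ and $\kappa,\Lambda,K\geq0$ such that, for all $x\in M$, we have $D^2V_x(q)\geq-K$ for $|q|\leq R'$, and
\begin{equation}\label{e:mtw}
\MTW_{x,q}(\xi,\zeta)\geq\kappa|\xi|^2|\zeta|^2-\Lambda\langle\xi,\zeta\rangle^2\qquad\text{for }|q|<R.
\end{equation}
Moreover, $\Uc\subset\Prob(M)$ is an open set such that every $\mu\in\Uc$ satisfies
\begin{equation}\label{e:adm}
|\nabla\phi_\mu|\leq R',\qquad 4K\osc\phi_\mu\leq1,\qquad\text{and}\quad \osc\phi_\mu\leq R^2/4\ \text{ unless }R=\diam(M).
\end{equation}
\end{assumption}

\begin{lemma}\label{l:settings}
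Assumption \ref{a:main} holds in each of the following settings, with $\kappa>0$ when $M$ is not flat.
\begin{enumerate}[(A)]
\item $M$ is flat or has positive sectional curvature, and $\Uc$ is a small open $W_2$-ball centered at $\rho$.
\item $M=\Sph^d$, $\rho$ is uniform, and $\Uc$ is an open set whose closure contains no Dirac mass. Here we also have $\MTW\geq0$ and $D^2V_x\geq(d-1)/3$.
\item $M$ is a flat torus, $\rho$ is uniform, and $\Uc=\{\mu:\osc\phi_\mu<\inj(M)^2/4\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\phi^c\leq-\phi$, we have $\frac12|\nabla\phi(x)|^2=\phi(x)+\phi^c(T(x))\leq\osc\phi$ for a.e.\ $x$. Thus $\osc\phi\leq R^2/4$ implies $|\nabla\phi|\leq R':=R/\sqrt2$. This settles (C), with $R=\inj(M)$ and $\kappa=\Lambda=K=0$.

In (A), inequality \eqref{e:mtw} is trivial if $M$ is flat. Otherwise it follows for small $R$ from \eqref{e:diag} and continuity. A constant $K$ exists by compactness, and \eqref{e:adm} holds near $\rho$ because $\phi_\rho=0$.

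In (B) we take $R=\pi$. The product formula for the sine gives, up to a constant,
\[
V_x(q)=-(d-1)\sum_{k\geq1}\log\Bigl(1-\frac{|q|^2}{k^2\pi^2}\Bigr),
\]
so $D^2V_x\geq(d-1)\sum_k2/(k\pi)^2=(d-1)/3$, and we take $K=0$. Similarly,
\[
A_x(q)(\xi,\xi)=|\xi|^2-\frac{1-|q|\cot|q|}{|q|^2}\,|\xi\wedge q|^2=|\xi|^2-2\sum_{k\geq1}\frac{|a|^2}{D_k},
\]
where $a=\xi\wedge q$ and $D_k=k^2\pi^2-|q|^2$. With primes denoting derivatives along $q+t\zeta$,
\[
\Bigl(\frac{|a|^2}{D_k}\Bigr)''=\frac2{D_k}\Bigl|a'-\frac{D_k'}{D_k}a\Bigr|^2+\frac{2|a|^2|\zeta|^2}{D_k^2}\geq0 .
\]
Since $3\pi^2\leq D_2\leq4\pi^2$ and $|D_2'|\leq2\pi|\zeta|$, the term $k=2$ is at least $C^{-1}|a'|^2=C^{-1}|\xi\wedge\zeta|^2$. This proves $\MTW\geq0$, and \eqref{e:mtw} with $\kappa>0$.

It remains to find $R'<\pi$, for which we argue as in \cite{DL}. If there were none, compactness would give $\mu\in\overline\Uc$ and $x$ with $\phi_\mu(x)+\phi_\mu^c(-x)=c(x,-x)$. For a.e.\ $x'$, put $y'=T_\mu(x')$, $s=\dist(x,x')$ and $s'=\dist(-x,y')$. Then $\dist(x',y')\geq|\pi-s-s'|$, and
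\[
0\geq c(x,-x)+c(x',y')-c(x,y')-c(x',-x)\geq ss'.
\]
Hence $\mu=\delta_{-x}$, which is excluded.
\end{proof}

Until the end of Section \ref{s:maps}, we work in one of these three settings. We call $\mu\in\Uc$ \emph{regular} if $\phi_\mu$ is smooth and $T_\mu$ is a diffeomorphism.

\subsection{The linearized operator}

Fix a regular $\mu$. Write $\phi=\phi_\mu$, $\psi=\phi^c$, $T=T_\mu$ and $S=T^{-1}$. In what follows $x$ and $y=T(x)$ are corresponding points, and
\[
q=\log_xy=-\nabla\phi(x),\qquad p=\log_yx=-\nabla\psi(y).
\]
The symmetric operators
\[
w=A_x(q)-\nabla^2\phi(x),\qquad W=A_y(p)-\nabla^2\psi(y)
\]
are positive definite, and $dT=d_q\exp_x\circ\, w$, $dS=d_p\exp_y\circ\, W$; see \cite{CMS}. The maps $d_q\exp_x$ and $d_p\exp_y$ are adjoint to each other, because their inverses are the two mixed Hessians of $-c$.

For $v\in C^\infty(M)$ and small $t$, put
\[
\psi_t=\psi-tv,\qquad p_t=p+t\nabla v(y),\qquad S_t(y)=\exp_yp_t .
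\]
Then $S_t$ is a diffeomorphism, and the probability measure $S_t^*\rho$ has density
\begin{equation}\label{e:J}
J_t(y)=e^{-V_y(p_t)}\det W_t,\qquad W_t=A_y(p_t)-\nabla^2\psi_t(y).
\end{equation}
Moreover, $S_t^{-1}$ is the optimal map from $\rho$ to $S_t^*\rho$, with potential $\psi_t^c$. Indeed, the semiconcave function $c(x,\cdot)$ is differentiable at any minimizer $y$ of $c(x,\cdot)-\psi_t$, which forces $S_t(y)=x$. In particular $\partial_t\psi_t^c=v\circ T$ at $t=0$.

We associate to $v$ the function $Lv=\partial_t\log J_t|_{t=0}$ on the target side, and the following objects on the source side:
\[
G=(Lv)\circ T,\qquad \xi(x)=d_p\exp_y(\nabla v(y)),\qquad E=w(\xi,\xi).
\]
Inside integrals against $\rho$, the expression $\nabla v$ stands for $\nabla v\circ T$. Since $|p|\leq R'$, we have $|\xi|\geq C^{-1}|\nabla v|$.

\begin{lemma}\label{l:L}
The operator $L$ is elliptic and symmetric in $L^2(\mu)$, and every smooth $G$ with $\int G\dd\rho=0$ comes from some $v$. Moreover,
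\begin{gather}
E=\langle\nabla v,W^{-1}\nabla v\rangle,\qquad |\nabla(v\circ T)|^2\leq E\tr w,\label{e:E1}\\
\int E\dd\rho=-\int G\,(v\circ T)\dd\rho,\qquad \Var_\rho(v\circ T)\leq C\int E\dd\rho.\label{e:E2}
\end{gather}
\end{lemma}

\begin{proof}
For $u\in C^\infty(M)$, the integral $\int (u\circ T\circ S_t)J_t\dd\mathrm{vol}$ does not depend on $t$. Differentiating it, and using $dT\,\xi=W^{-1}\nabla v$, we get
\[
\int u\,Lv\dd\mu=-\int\langle\nabla u,W^{-1}\nabla v\rangle\dd\mu .
\]
This gives ellipticity and symmetry, and solvability follows from the Fredholm alternative. By adjointness, $\nabla(v\circ T)=w\xi$. Hence $E=\langle\nabla v,dT\,\xi\rangle=\langle\nabla v,W^{-1}\nabla v\rangle$ and $|w\xi|^2\leq E\tr w$. Taking $u=v$ gives the identity in \eqref{e:E2}. For the last inequality, apply \eqref{e:klm3} to $\psi$ and $\psi_t$, divide by $t^2$, and let $t\to0$.
\end{proof}

\subsection{The weighted inequality}

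If a function $h$ has a second order expansion at $x$, we set
\[
Hh(x)=\frac{d^2}{dt^2}\Big|_{t=0}h(S_t(y)).
\]
This is the Hessian of $h$ in the direction $\xi$, computed in normal coordinates centered at $T(x)$. It is given by
\begin{equation}\label{e:H}
Hh=\nabla^2h(\xi,\xi)+\bigl(DA_x(q)\nabla h\bigr)(\xi,\xi).
\end{equation}
To see this, write $Hh=\nabla^2h(\xi,\xi)+\langle\nabla h,\ddot x\rangle$, where $\ddot x$ is the acceleration of $t\mapsto S_t(y)$. For $\zeta\in T_xM$, the function $\partial_s|_{s=0}\,c(\cdot,\exp_x(q+s\zeta))$ is linear in normal coordinates at $y$. At $x$ it has gradient $-\zeta$ and Hessian $DA_x(q)\zeta$. Therefore $\langle\zeta,\ddot x\rangle=(DA_x(q)\zeta)(\xi,\xi)$, which proves \eqref{e:H}.

\begin{proposition}\label{p:bochner}
For every semiconcave $h\geq0$,
\begin{equation}\label{e:bochner}
\int\bigl[-Hh+h\,D^2V_y(p)(\nabla v,\nabla v)\bigr]\dd\rho\leq\int\bigl[2G\langle\nabla h,\xi\rangle+hG^2+\Lambda hE\bigr]\dd\rho .
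\end{equation}
If $\MTW\geq0$, the last term can be omitted.
\end{proposition}

\begin{proof}
For smooth $h$, differentiate the constant $\int(h\circ S_t)J_t\dd\mathrm{vol}$ twice at $t=0$:
\[
0=\int\bigl[Hh+2G\langle\nabla h,\xi\rangle+h\,(G^2+\partial_t^2\log J_t)\bigr]\dd\rho .
\]
This identity is linear in $h$ with smooth coefficients, so it holds for Lipschitz $h$ with the distributional Hessian. For semiconcave $h$ the singular part of the Hessian is nonpositive. The right-hand side, computed with the a.e.\ Hessian, is then nonnegative.

By \eqref{e:J},
\[
\partial_t^2\log J_t=-\tr\bigl((W^{-1}\dot W)^2\bigr)+\tr(W^{-1}\ddot W)-D^2V_y(p)(\nabla v,\nabla v).
\]
The first term is nonpositive because $\dot W$ is symmetric and $W>0$. By \eqref{e:mtw}, $\ddot W(\zeta,\zeta)=-\MTW_{y,p}(\zeta,\nabla v)\leq\Lambda\langle\zeta,\nabla v\rangle^2$. So the second term is at most $\Lambda E$, by \eqref{e:E1}, and it is nonpositive if $\MTW\geq0$.
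\end{proof}

\begin{corollary}\label{c:weighted}
Let $a>0$ and $b\in(0,\diam(M)]$. Let $h_0$ be semiconcave, with $0\leq h_0\leq\osc\phi$ and
\begin{equation}\label{e:concave}
Hh_0\leq-|\nabla v|^2+Cb^{-2}E\quad\text{a.e.}
\end{equation}
If $h_0\leq a$ on the support of $G$, then
\[
\int|\nabla v|^2\dd\mu\leq C'\Bigl(a\int G^2\dd\rho+b^{-2}\int E\dd\rho\Bigr).
\]
\end{corollary}

\begin{proof}
We use $h=\Theta(h_0)$, where $\Theta(s)=s+as/(a+s)$. This function is concave, $1\leq\Theta'\leq2$, and $\Theta''\leq-1/(4a)$ on $[0,a]$. Thus
\[
-Hh\geq|\nabla v|^2-2Cb^{-2}E+|\Theta''(h_0)|\,\langle\nabla h_0,\xi\rangle^2 .
\]
On the support of $G$ we have $h\leq2a$ and
\[
2G\langle\nabla h,\xi\rangle\leq4|G|\,|\langle\nabla h_0,\xi\rangle|\leq|\Theta''(h_0)|\,\langle\nabla h_0,\xi\rangle^2+16aG^2 .
\]
Everywhere $h\leq2\osc\phi$, so $h\,D^2V_y\geq-\frac12$ by \eqref{e:adm}. Inserting these bounds in \eqref{e:bochner} gives the result.
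\end{proof}

\subsection{Two kinds of weights}

A first weight is always available:
\begin{equation}\label{e:hstar}
h_*=\max\phi-\phi,\qquad Hh_*=-|\nabla v|^2+E .
\end{equation}
Indeed, $c(\cdot,y)-\phi$ has a critical point at $x$ with Hessian $w$, while $c(S_t(y),y)=\frac12|p+t\nabla v|^2$.

The second kind of weight requires positive curvature. Fix $r_0>0$ with $R'+2r_0<R$, so small that normal coordinates on balls of radius $r_0$ are $2$-bi-Lipschitz. For $x,x'$ in such a ball, $\dist(x,T(x'))\leq R'+2r_0$, and the map $(x,z)\mapsto\log_xz$ is Lipschitz on the set of pairs at distance at most $R'+2r_0$.

\begin{lemma}\label{l:weight}
Assume $\kappa>0$. Let $B$ be a ball of radius $r\leq r_0$, and let $D=\diam T(B)$. There is a semiconcave function $h_B\geq0$ on $M$ such that
\[
h_B\leq Cr/D\ \text{ on }B,\qquad Hh_B\leq-|\nabla v|^2+CD^{-2}E\ \text{ a.e. on }\{h_B\leq h_*\}.
\]
\end{lemma}

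\begin{proof}
We may assume $\Lambda>0$. For $z\in M$, consider the gap
\[
g_z=c(\cdot,z)-\psi(z)-\phi .
\]
It is semiconcave, it vanishes at $S(z)$, and $0\leq g_z\leq\diam(M)^2$. Let $\dist(x,z)<R$ and $q_z=\log_xz$. At $x$ we have $\nabla g_z=q-q_z$ and $\nabla^2g_z=w+A_x(q_z)-A_x(q)$. By \eqref{e:H}, Taylor's formula on the segment $[q,q_z]$, and \eqref{e:mtw},
\begin{equation}\label{e:loeper}
\begin{aligned}
Hg_z&=E+\bigl(A_x(q_z)-A_x(q)-DA_x(q)(q_z-q)\bigr)(\xi,\xi)\\
&\leq E-\tfrac\kappa2|\xi|^2|q_z-q|^2+\tfrac\Lambda2\langle\nabla g_z,\xi\rangle^2 .
\end{aligned}
\end{equation}
The last term disappears when we pass to $u_z=1-e^{-\Lambda g_z}$. Since $\dist(y,z)\leq C|q_z-q|$,
\[
Hu_z=\Lambda e^{-\Lambda g_z}\bigl(Hg_z-\Lambda\langle\nabla g_z,\xi\rangle^2\bigr)\leq\Lambda E-C^{-1}\dist(y,z)^2|\nabla v|^2 .
\]

Choose $z,z'\in T(\overline B)$ at distance $D$, and set $h_B=C_1D^{-2}(u_z+u_{z'})$. For every $y$ we have $\dist(y,z)^2+\dist(y,z')^2\geq D^2/2$. So, for $C_1$ large, the required bound on $Hh_B$ holds at all points within distance less than $R$ of both $z$ and $z'$.

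If $R=\diam(M)$, we are on the sphere, and this excludes only two points. Otherwise, suppose that $\dist(x,z)\geq R$. From $\psi(z)\leq-\phi(z)$ and \eqref{e:adm} we get $g_z(x)\geq R^2/2-\osc\phi\geq R^2/4$. For $C_1$ large, it follows that $h_B(x)>R^2/4\geq h_*(x)$. The same applies to $z'$.

Finally, $|\nabla g_z(x)|=|\log_xT(x)-\log_xz|\leq CD$ on $B$, and $g_z$ vanishes at a point of $\overline B$. Hence $g_z\leq CrD$ on $B$, and likewise for $g_{z'}$.
\end{proof}

\section{Stability of Kantorovich potentials}\label{s:pot}

\subsection{Reduction to regular paths}

A \emph{regular path of speed $\delta$} is a family $(\mu_s)_{s\in[0,1]}$ of regular measures whose potentials $\phi_s(x)$ are smooth in $(s,x)$, and such that
\begin{equation}\label{e:speed}
\Bigl|\frac{d}{ds}\int v\dd\mu_s\Bigr|\leq\delta\,\|\nabla v\|_{L^2(\mu_s)}\qquad\text{for all }v\in C^\infty(M).
\end{equation}

\begin{lemma}\label{l:reduction}
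Suppose that \eqref{e:pot}, or \eqref{e:weak}, holds with $W_2(\mu,\nu)$ replaced by $\delta$ for the endpoints of every regular path of speed $\delta$. Then it holds on every compact set $\K\subset\Uc$.
\end{lemma}

\begin{proof}
First, every $\mu\in\Uc$ with a smooth positive density is regular. In the flat case this follows from \cite{CE}, after passing to a covering torus. On the sphere it is Loeper's theorem \cite{Lo2}. In the remaining case we use the continuity method along $(1-\theta)\rho+\theta\mu$, which stays in the ball $\Uc$. The set of $\theta$ for which this measure is regular contains $0$. It is open by the implicit function theorem, Lemma \ref{l:L}, and the remark following \eqref{e:J}. To see that it is closed, note that the potentials solve
\[
\det\bigl(A_x(-\nabla\phi)-\nabla^2\phi\bigr)=F_\theta(x,\nabla\phi),\qquad|\nabla\phi|\leq R',
\]
with $F_\theta$ uniformly smooth and positive. When $\MTW(\xi,\zeta)\geq\kappa|\xi|^2|\zeta|^2$ for $\xi\perp\zeta$, with $\kappa>0$, smooth elliptic solutions of this equation satisfy an interior bound on $\nabla^2\phi$ \cite[Theorem 4.1]{MTW}. Higher derivatives are then bounded by the Evans--Krylov and Schauder estimates.

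Now let $\mu,\nu\in\K$ and $\delta=W_2(\mu,\nu)$. The left-hand sides of \eqref{e:pot} and \eqref{e:weak} are bounded, so we may assume that $\delta$ is less than half the distance from $\K$ to the complement of $\Uc$. Let $\Pi$ be an optimal measure on geodesics $\gamma$ joining $\mu$ to $\nu$. Let $P_\tau$ be the heat semigroup, and let $\mu_s$ be the image under $P_\tau$ of the law of $\gamma(s)$. For small $\tau$, these measures lie in $\Uc$, and their densities are positive and smooth in $(s,y)$. By the implicit function theorem, $\phi_s$ is smooth in $(s,x)$. Since the Ricci curvature is nonnegative, $|\nabla P_\tau v|^2\leq P_\tau|\nabla v|^2$. Therefore
\[
\Bigl|\frac{d}{ds}\int v\dd\mu_s\Bigr|=\Bigl|\int\langle\nabla P_\tau v(\gamma(s)),\dot\gamma(s)\rangle\dd\Pi\Bigr|\leq\delta\,\|\nabla v\|_{L^2(\mu_s)} .
\]
The estimate thus holds for $P_\tau\mu$ and $P_\tau\nu$. We let $\tau\to0$, using \eqref{e:klm1} and \eqref{e:klm2}.
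\end{proof}

Along a regular path, let $\psi_s=\phi_s^c$ and $u=-\partial_s\psi_s$. Then $\dot\phi_s=u\circ T$ and $\partial_s\mu_s=(Lu)\mu_s$, where $T$ and $L$ are those of $\mu_s$. If $G=(Lv)\circ T$, the symmetry of $L$ and \eqref{e:speed} give
\begin{equation}\label{e:duality}
\int G\,\dot\phi_s\dd\rho=\int v\,Lu\dd\mu_s=\frac{d}{ds}\int v\dd\mu_s\leq\delta\,\|\nabla v\|_{L^2(\mu_s)} .
\end{equation}

\subsection{Proof of \eqref{e:pot}}

\begin{proposition}\label{p:pot}
Inequality \eqref{e:pot} holds on every compact subset of $\Uc$. On $\Sph^d$ with the uniform measure, it holds on $\Prob(M)$ with $C=\sqrt{3/(d-1)}$.
\end{proposition}

\begin{proof}
Consider a regular path of speed $\delta$, and take $G=\dot\phi_s$, which has mean zero. By \eqref{e:E2} and the Cauchy--Schwarz inequality, $\int E\dd\rho\leq C\int G^2\dd\rho$. Corollary \ref{c:weighted}, with $h_0=h_*$ and $a=b^2=\diam(M)^2$, then gives $\|\nabla v\|_{L^2(\mu_s)}\leq C\|G\|_{L^2(\rho)}$. By \eqref{e:duality}, $\|\dot\phi_s\|_{L^2(\rho)}\leq C\delta$. We integrate in $s$ and apply Lemma \ref{l:reduction}.

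On the sphere, use \eqref{e:bochner} with $h=1$ instead. It gives $\frac{d-1}3\int|\nabla v|^2\dd\mu_s\leq\int G^2\dd\rho$, and this constant does not depend on $\Uc$. Any two smooth positive densities are joined by a regular path as constructed above: the geodesic between them consists of absolutely continuous measures, so it stays in a set $\Uc$ as in (B). The general case follows by approximation, using \eqref{e:klm1}.
\end{proof}

\section{Stability of optimal transport maps}\label{s:maps}

In this section $\kappa>0$, and we prove \eqref{e:weak}.

\subsection{An estimate on small balls}

We identify each ball $B$ of radius $r\leq r_0$ with a Euclidean ball, through normal coordinates at its center. Using Lebesgue measure in these coordinates, define the seminorms
\[
[f]_{0,B}=\frac1r\inf_{\ell\text{ constant}}\fint_B|f-\ell|,\qquad [f]_{1,B}=\frac1r\inf_{\ell\text{ affine}}\fint_B|f-\ell|\leq[f]_{0,B}.
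\]
If $\phi$ is the potential of a regular measure, $d\phi(x)=d_xc(x,T(x))$ is a Lipschitz function of $(x,T(x))$. Hence
\[
[\phi]_{1,B}\leq C\bigl(r+\diam T(B)\bigr).
\]
We can therefore fix $c_0>0$, with $c_0\diam(M)\leq r_0$, such that for $0<b\leq\diam(M)$,
\begin{equation}\label{e:spread}
r\leq c_0b\ \text{ and }\ [\phi]_{1,B}\geq b\quad\Longrightarrow\quad\diam T(B)\geq C^{-1}b .
\end{equation}

\begin{proposition}\label{p:local}
Let $(\mu_s)$ be a regular path of speed $\delta$, and fix $s$. Let $0<b\leq\diam(M)$ and $0<r\leq c_0b/2$. Let $B_1,\dots,B_n$ be disjoint balls with radii in $[r,2r]$, such that $[\phi_s]_{1,B_k}\leq3b$ for all $k$. If $r<c_0b/2$, assume also that $[\phi_s]_{1,B_k}\geq b$ for all $k$. Then
\begin{equation}\label{e:local}
r^{d+1}\sum_{k=1}^n[\dot\phi_s]_{0,B_k}\leq C\delta\,\Bigl(\frac{n\,r^{d+1}}b\Bigr)^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
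Write $\phi=\phi_s$ and $\mu=\mu_s$. The left-hand side is comparable to the supremum of $\int G\dot\phi_s\dd\rho$ over smooth functions $G$ such that $|G|\leq1$, $G$ is supported in $\bigcup_kB_k$, and $\int_{B_k}G\dd\rho=0$ for each $k$. By \eqref{e:duality}, it suffices to prove that the corresponding function $v$ satisfies
\begin{equation}\label{e:goal}
\int|\nabla v|^2\dd\mu\leq C\,n\,r^{d+1}/b .
\end{equation}

We first bound the energy. Let $d_k$ be the distance to $\partial B_k$, and $r_k$ the radius of $B_k$. In coordinates, $d_k^2\leq\chi:=(r_k^2-|x|^2)^2/r_k^2$. The function $\chi$ vanishes on $\partial B_k$ together with its gradient, and its Euclidean Laplacian $\Delta_0\chi$ is bounded. Since $0\leq w\leq C-\nabla^2\phi$, we have $\tr w\leq C(C-\Delta_0\phi)$. Integrating by parts twice, we obtain for every affine $\ell$
\[
\int_{B_k}d_k^2\tr w\dd\rho\leq C\int_{B_k}\chi\,\bigl(C-\Delta_0(\phi-\ell)\bigr)\leq Cr^{d+2}+C\int_{B_k}|\phi-\ell| .
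\]
For the best $\ell$, this is at most $Cb\,r^{d+1}$. We now use the improved Poincar\'e inequality on a ball \cite{BS},
\[
\inf_{\ell\in\R}\int_{B_k}|f-\ell|\leq C\int_{B_k}d_k|\nabla f| .
\]
Together with \eqref{e:E2} and \eqref{e:E1}, it gives
\[
\int E\dd\rho\leq C\sum_k\int_{B_k}d_k\,|\nabla(v\circ T)|\dd\rho\leq C\Bigl(\int E\dd\rho\Bigr)^{1/2}\bigl(nb\,r^{d+1}\bigr)^{1/2}.
\]
Thus $\int E\dd\rho\leq Cnb\,r^{d+1}$.

We next choose the weight. If $r=c_0b/2$, take $h_0=h_*$. Otherwise take
\[
h_0=\min(h_*,h_{B_1},\dots,h_{B_n}),
\]
with $h_{B_k}$ given by Lemma \ref{l:weight}. This function is semiconcave. At almost every point, its Hessian $Hh_0$ is at most that of a function realizing the minimum. So \eqref{e:concave} follows from \eqref{e:hstar}, Lemma \ref{l:weight} and \eqref{e:spread}. In both cases $h_0\leq Cr/b$ on $\bigcup_kB_k$. Corollary \ref{c:weighted} yields
\[
\int|\nabla v|^2\dd\mu\leq C\Bigl(\frac rb\,nr^d+b^{-2}\,nb\,r^{d+1}\Bigr),
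\]
which is \eqref{e:goal}.
\end{proof}

\subsection{Proof of \eqref{e:weak}}

\begin{proposition}\label{p:weak}
If $\kappa>0$, then \eqref{e:weak} holds on every compact subset of $\Uc$.
\end{proposition}

\begin{proof}
Let $(\mu_s)$ be a regular path of speed $\delta$, and let $0<b\leq\diam(M)$. For a large constant $C_2$, set
\[
F=\{x:|\nabla\phi_1(x)-\nabla\phi_0(x)|>C_2b\}.
\]
We have $\dist(T_{\mu_0},T_{\mu_1})\leq C|\nabla\phi_1-\nabla\phi_0|$. By Lemma \ref{l:reduction}, it is therefore enough to prove that $b^2\rho(F)\leq C\delta$.

\emph{Step 1: a ball and a stopping time for each point.}
For $x\in F$, the quantity $[\phi_0]_{1,B(x,r)}$ is continuous in $r$ and tends to $0$ with $r$. Let $r(x)$ be the first $r\leq c_0b$ at which it equals $2b$, and let $r(x)=c_0b$ if there is no such $r$. Put $B=B(x,r(x))$.

We claim that $[\phi_1-\phi_0]_{0,B}>b$. A concave function on a Euclidean ball of radius $r$ has slope at most $Cr^{-1}\fint|f|$ at the center \cite[Section 6.3]{EG}. Our potentials are uniformly semiconcave, so for every affine $\ell$,
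\[
|\nabla\phi_i(x)-\nabla\ell|\leq\frac C{r(x)}\fint_B|\phi_i-\ell|+Cr(x),\qquad i=0,1.
\]
If the claim were false, an affine approximation of $\phi_0$ would also approximate $\phi_1$ after adding a constant. We would get $|\nabla\phi_1(x)-\nabla\phi_0(x)|\leq Cb$, which is impossible for $C_2$ large.

Hence there is a first time $s_B\in(0,1]$ at which $[\phi_s-\phi_0]_{0,B}=b$. We have
\begin{equation}\label{e:stop}
b\leq\int_0^{s_B}[\dot\phi_s]_{0,B}\dd s .
\end{equation}
For $s\leq s_B$, we have $[\phi_s]_{1,B}\leq3b$, and also $[\phi_s]_{1,B}\geq b$ if $r(x)<c_0b$.

\emph{Step 2: counting the balls of a given size.}
By the Vitali covering lemma, there is a disjoint subfamily of these balls whose fivefold enlargements cover $F$. For $j\geq1$, let $n_j$ be the number of its members with radius in $(r_j,2r_j]$, where $r_j=2^{-j}c_0b$. Then
\[
\rho(F)\leq C\sum_{j\geq1}n_jr_j^d .
\]
Fix $j$. At each time $s$, apply Proposition \ref{p:local} to the balls of the $j$-th group for which $s_B\geq s$. Integrating in $s$ and using \eqref{e:stop}, we get $n_jb\,r_j^{d+1}\leq C\delta(n_jr_j^{d+1}/b)^{1/2}$, that is,
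\begin{equation}\label{e:count1}
b^2n_jr_j^d\leq C\,\frac{\delta^2}{b\,r_j}.
\end{equation}

For $j\geq2$, each ball $B$ of the group has $[\phi_0]_{1,B}=2b$. Two applications of the Poincar\'e inequality give $b\,r_j^{d-1}\leq C\int_B(1+|\nabla^2\phi_0|)$. Since $\phi_0$ is semiconcave and $\int_M\Delta\phi_0=0$, we have $\int_M|\nabla^2\phi_0|\leq C$. Summing over the group,
\begin{equation}\label{e:count2}
b^2n_jr_j^d\leq C\,b\,r_j .
\end{equation}
This also holds for $j=1$, because $n_1r_1^d\leq C$.

\emph{Step 3: summation.}
The numbers $b\,r_j$ form a geometric sequence. By \eqref{e:count1} and \eqref{e:count2},
\[
b^2\rho(F)\leq C\sum_{j\geq1}\min\Bigl(b\,r_j,\frac{\delta^2}{b\,r_j}\Bigr)\leq C\delta .\qedhere
\]
\end{proof}

\subsection{The estimates of Theorems \ref{t:main} and \ref{t:global}}

Propositions \ref{p:pot} and \ref{p:weak} in setting (A) give the inequalities of Theorem \ref{t:main}(i) and (ii). In setting (B) they give Theorem \ref{t:global}(ii).

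Next let $M=\widetilde M/\Gamma$, where the compact group $\Gamma$ acts freely by isometries, and give both manifolds their normalized volume. Each $\mu\in\Prob(M)$ has a unique $\Gamma$-invariant lift $\tilde\mu$. The distance in $M$ is the distance between orbits. Hence the lift of $\phi_\mu$ is $c$-concave, and its transport map is equivariant and covers $T_\mu$. This map is therefore $T_{\tilde\mu}$. Lifting an optimal plan and averaging it over $\Gamma$ shows that $W_2(\tilde\mu,\tilde\nu)\leq W_2(\mu,\nu)$. Since the projection is $1$-Lipschitz, \eqref{e:pot} and \eqref{e:weak} for invariant measures on $\widetilde M$ imply the same inequalities on $\Prob(M)$.

In Theorem \ref{t:global}(i), the invariant measures form a compact set without Dirac masses, and setting (B) applies. In Theorem \ref{t:global}(iii), Bieberbach's theorem provides a finite covering torus with $\inj(\widetilde M)>2\diam(M)$. Lifted potentials have oscillation at most $\frac12\diam(M)^2$, so setting (C) applies.

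By \eqref{e:Lp}, the exponents in parts (i) of both theorems are at least $1/2$. By \eqref{e:klm2}, the exponents on flat manifolds are at least $1/3$. It remains to bound the exponents from above.

\section{Examples of instability}\label{s:examples}

\subsection{A family of targets}

Fix $o\in M$ and an orthonormal basis $(e_1,\dots,e_d)$ of $T_oM$. We identify points near $o$ with their normal coordinates. In this section $R>0$ denotes a new small constant, and other constants may depend on it. Put $f_z(p)=c(p,0)-c(p,z)$. For $|p|\leq3R$ and small $z,z'$, we have
\begin{align}
f_z(p)&=\langle p,z\rangle-\tfrac12A_o(p)(z,z)+O(|z|^3),\label{e:f1}\\
f_z(p)-f_{z'}(p)&=\langle p,z-z'\rangle+O\bigl((|z|+|z'|)\,|z-z'|\bigr),\label{e:f2}
\end{align}
with remainders estimated in $C^2$ with respect to $p$.

Let $Z\subset\{|z|\leq R/2\}$ be compact with $0\in Z$. Let $a$ be continuous on $Z$, with $a(0)=0$ and $|a|\leq R^2/2$. The function
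\[
\phi=\min\Bigl(\frac{R^2}2,\ \min_{z\in Z}\bigl(c(\cdot,z)+a(z)\bigr)\Bigr)
\]
is $c$-concave, so up to a constant it is the potential of $\mu=\exp(-\nabla\phi)_\#\rho$. We call $\mu$ the \emph{target defined by $(Z,a)$}. The set $\{\phi<R^2/2\}$ contains $\{|p|<R\}$ and is contained in $\{|p|<2R\}$. On this set, $T_\mu(p)$ maximizes $f_z(p)-a(z)$ over $z\in Z$. Outside it, $T_\mu$ is the identity. Thus $W_2(\mu,\rho)\leq3R$, and all the measures below lie in $\K_\eta$ if $R$ is small.

In each example, $\nu$ is obtained by moving some atoms of $\mu$ while keeping their masses. We use that $T_\nu$ is $c$-cyclically monotone outside a null set, which we discard.

\subsection{The exponents $1/2$ and $1/3$ cannot be improved}

\begin{proposition}\label{p:simple}
For every $M$ and every $\eta>0$, we have $\alpha(\K_\eta)\leq1/2$. If $M$ is flat, then $\alpha(\K_\eta)\leq1/3$.
\end{proposition}

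The mechanisms are the familiar ones, a rotating interface and a thin middle cell; compare \cite{Gi,OAI}.

\begin{proof}
Fix a small $\beta>0$, and put $z=\beta e_1$. Let $\mu$ be defined by $Z=\{0,z\}$ and $a=0$. For small $m>0$, let $\nu$ be obtained by moving the atom at $0$ to $me_d$. Then $W_2(\mu,\nu)\leq m$. The two sets
\begin{align*}
&\{|p|<R/2,\ p_d<-R/4,\ -mR/8<f_z<0\},\\
&\{|p|<R/2,\ p_d>R/4,\ 0<f_z<mR/8\}
\end{align*}
have mass at least $C^{-1}m$, and $T_\mu$ sends them to $0$ and $z$ respectively. Suppose that $T_\nu$ sends a point $p$ of the first set to $me_d$, and a point $p'$ of the second to $z$. Monotonicity and \eqref{e:f1} give
\[
mR/4\geq f_z(p')-f_z(p)\geq f_{me_d}(p')-f_{me_d}(p)\geq mR/2-O(m^2),
\]
which is absurd. So $\dist(T_\mu,T_\nu)\geq\beta/2$ on one of the two sets. Hence $\|\dist(T_\mu,T_\nu)\|_{L^2(\rho)}^2\geq C^{-1}m$, and $\alpha(\K_\eta)\leq1/2$.

If $M$ is flat, add $-z$ to $Z$, with $a(-z)=m-\beta^2$. The cell of $0$ becomes the slab $\{|p|<R,\ -m<f_z<0\}$, so now $W_2(\mu,\nu)\leq Cm^{3/2}$. The lower bound is unchanged.
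\end{proof}

\subsection{Prescribing a cell in negative curvature}

From now on, assume that $\mathrm{sec}(e_1,e_d)<0$ at $o$. Put $\ell=R/5$. Given a function $\gamma$ on $[-10,10]$ and $\lambda>0$, consider the curve
\[
\Gamma(t)=\ell t\,e_d+\lambda\gamma(t)\,e_1 .
\]
Each $p$ with $|p|\leq2R$ can be written uniquely as $p=\Gamma(t)+p'$ with $p'\perp e_d$. The next lemma shows that the cell of the point $0$ can be made comparable to a tube around $\Gamma$ of prescribed radius $\lambda\omega(t)$. The tube is interrupted wherever $\omega<0$.

\begin{lemma}\label{l:carve}
Let $R$ be small and $C_0>0$. There are $\beta,\lambda,c_1>0$, with $\beta$ and $\lambda$ as small as we wish, and a compact set $Z_0\subset\{\beta\leq|z|\leq2\beta\}$, with the following property. For all functions $\gamma,\omega$ with $C^2$ norm at most $C_0$, there is a continuous function $a=O(\beta)$ on $Z_0$ such that $\Phi=\beta^{-1}\max_{z\in Z_0}(f_z-a(z))$ satisfies
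\begin{equation}\label{e:carve}
c_1|p'|\leq\Phi(p)+\lambda\omega(t)\leq2|p'|\qquad\text{for }|p|\leq2R .
\end{equation}
\end{lemma}

\begin{proof}
Choose a basis $\zeta_1,\dots,\zeta_{d-1}$ of $e_d^\perp$ consisting of unit vectors so close to $e_1$ that $\mathrm{sec}(\zeta_j,e_d)<0$. By \eqref{e:diag}, there are $\theta_0,\kappa_0>0$ such that, for small $R$,
\[
\partial_{p_d}^2A_o(p)(\zeta,\zeta)\geq4\kappa_0\qquad\text{for }|p|\leq3R\text{ and }\zeta\in\mathcal H:=\{\pm\zeta_j+\theta e_d:|\theta|\leq\theta_0,\ 1\leq j<d\}.
\]
Let $Z_0=\beta\mathcal H$ and $F_\zeta=f_{\beta\zeta}/\beta$. By \eqref{e:f1}, for small $\beta$ we have $F_\zeta=\langle\cdot,\zeta\rangle+O(\beta)$ in $C^2$, and $\partial_{p_d}^2F_\zeta\leq-\kappa_0\beta$. If $\lambda$ is small compared with $\beta$, the functions
\[
k_\zeta(t)=F_\zeta(\Gamma(t))+\lambda\omega(t)
\]
are therefore concave on $[-10,10]$. Define $a(\beta\zeta)=\beta\max k_\zeta$. For $\zeta=\pm\zeta_j+\theta e_d$ we then have
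\[
F_\zeta(p)-\frac{a(\beta\zeta)}\beta+\lambda\omega(t)=k_\zeta(t)-\max k_\zeta\pm\langle p',\zeta_j\rangle+O(\beta|p'|).
\]
This gives the upper bound in \eqref{e:carve}.

For the lower bound, choose $j$ and the sign so that $\pm\langle p',\zeta_j\rangle\geq2c_1|p'|$, where $c_1$ depends only on the basis. Since $k_\zeta'(t)=\ell\theta+O(\beta+\lambda)$, the intermediate value theorem provides $\theta$ with $k_\zeta'(t)=0$. By concavity, $k_\zeta(t)=\max k_\zeta$ for this $\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}(iii)}

The construction depends on a small constant $\vartheta>0$ and on an integer $N\to\infty$. The constants $C$ and the implied constants below depend on neither. We set
\[
r=\frac\vartheta N,\qquad m=r^{2d-1},\qquad\eps=\frac mN,\qquad\sigma=\frac m{\sqrt\vartheta}.
\]
These choices give
\begin{equation}\label{e:param}
N\sigma\leq\sqrt\vartheta\,r^2,\qquad\frac\eps\sigma=\frac{\sqrt\vartheta}N,\qquad N\sigma r=\sqrt\vartheta\,m .
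\end{equation}

\emph{Step 1: a cell with $N+2$ pieces.}
Fix a smooth $\gamma$ with $\gamma(t)=t^2$ on $[-3,3]$ and $\gamma(4)=0$. Let
\[
t_0=4,\qquad t_k=(-1)^k\Bigl(1+\frac kN\Bigr)\quad(1\leq k\leq N),\qquad t_{N+1}=3 .
\]
The points $\Gamma(t_k)$ zigzag in the direction $e_d$. Their first coordinates $X_k=\lambda\gamma(t_k)$ increase: $X_0=0$, $X_{N+1}=9\lambda$, and $X_1,\dots,X_N$ lie in $[\lambda,4\lambda]$ with gaps at least $2\lambda/N$.

Let $\chi$ be a smooth function supported in $[-1,1]$, with $0\leq\chi\leq1$ and $\chi=1$ on $[-\frac12,\frac12]$. Let $\varrho_k=r$ for $1\leq k\leq N$, and let $\varrho_0=\varrho_{N+1}$ be a small constant independent of $\vartheta$ and $N$. The function
\[
\omega(t)=\sum_{k=0}^{N+1}\varrho_k^2\,\chi\Bigl(\frac{t-t_k}{\varrho_k}\Bigr)-\frac{r^2}2
\]
has $C^2$ norm bounded by an absolute constant. Apply Lemma \ref{l:carve} to $\gamma$ and $\omega$. By \eqref{e:carve}, there is a fixed $r_1>0$ such that, for large $N$, $\Phi<0$ on the two balls $B(\Gamma(t_0),r_1)$ and $B(\Gamma(t_{N+1}),r_1)$. We may take these balls inside $\{|p|<R\}$.

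\emph{Step 2: the two targets.}
The affine function $L_*(p)=p_1/\lambda+9p_d/\ell-36$ vanishes at $\Gamma(t_0)$ and $\Gamma(t_{N+1})$, and is at most $-14$ on $\Gamma([-2,2])$. Let
\[
z_*=\beta_*\nabla L_*,\qquad a(z_*)=36\beta_*,\qquad g_*=f_{z_*}-a(z_*).
\]
Then $g_*/\beta_*=L_*+O(\beta_*)$ in $C^1$. We fix $\beta_*$ so small that $|z_*|\leq\beta/2$, that $g_*$ changes sign in each of the two balls above, and that $g_*<0$ in a fixed neighborhood of $\Gamma([-2,2])$.

Next we introduce a cluster of points near the origin. For $0\leq k\leq N$, let
\[
y_k=k\sigma e_1,\qquad a(y_k)=\sigma(X_1+\dots+X_k),\qquad g_k=f_{y_k}-a(y_k).
\]
In particular $y_0=0$ and $g_0=0$. By \eqref{e:f2},
\begin{equation}\label{e:gk}
|g_k|\leq CN\sigma,\qquad g_k(p)-g_{k-1}(p)=\sigma\bigl(p_1-X_k+O(N\sigma)\bigr).
\end{equation}
Let $\mu$ be the target defined by $Z=Z_0\cup\{z_*,y_0,\dots,y_N\}$ and $a$. Let $\nu$ be obtained by moving each atom $y_k$ to
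\[
y_k'=y_k+\eps_ke_d,\qquad\eps_k=(-1)^{k+1}\eps\quad(1\leq k\leq N-1),\qquad\eps_0=\eps_N=0 .
\]

Let $I$ be the set of points that $T_\mu$ sends to the cluster. By \eqref{e:param} and \eqref{e:gk}, for small $\vartheta$,
\[
\{|p|<R,\ \Phi<0,\ g_*<0\}\subset I\subset\{|p|<2R,\ \Phi\leq\lambda r^2/4\}.
\]
By \eqref{e:carve}, $I$ is the union of the pieces $I_k=I\cap\{|t-t_k|\leq\varrho_k\}$ for $0\leq k\leq N+1$, and $|p'|\leq C\varrho_k^2$ on $I_k$. If $\varrho_0$ and $\vartheta$ are small, the coordinate $p_1$ increases by at least $\lambda/N$ from any point of $I_k$ to any point of $I_{k+1}$.

It follows from \eqref{e:gk} that $T_\mu$ sends $I_0$ to $y_0$ and $I_{N+1}$ to $y_N$. For $1\leq k\leq N$, it sends $I_k$ to $\{y_{k-1},y_k\}$, and $\rho(I_k)\leq Cm$. Moreover, $I_k$ contains the two sets
\[
\{r/4\leq\pm(t-t_k)\leq r/2,\ |p'|<\lambda r^2/4\},
\]
on which $p_1-X_k$ has opposite signs and absolute value at least $\lambda r/4$. So each of $y_{k-1}$ and $y_k$ receives a mass at least $c_2m$ from $I_k$, for some constant $c_2>0$.

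The atoms that move have total mass at most $CNm$. Hence
\begin{equation}\label{e:W2small}
W_2(\mu,\nu)^2\leq CNm\,\eps^2=Cm^3/N .
\end{equation}

Let $F=\{\dist(T_\mu,T_\nu)>|z_*|/2\}$. We shall prove that there is $\theta>0$, independent of $N$, such that
\begin{equation}\label{e:Flarge}
\rho(F)\geq\theta m\qquad\text{for large }N .
\end{equation}
Suppose instead that $\rho(F)<\theta m$, with $\theta$ small. For large $N$, the cluster, the point $z_*$, and the rest of the supports of $\mu$ and $\nu$ are at mutual distances greater than $|z_*|/2$. So, outside $F$, the maps $T_\mu$ and $T_\nu$ send the same points to the cluster, and the same points to $z_*$. For $p\in I\setminus F$, define the index $\iota(p)$ by $T_\nu(p)=y'_{\iota(p)}$.

\emph{Step 3: each $I_k\setminus F$ with $1\leq k\leq N$ contains a point of index $k$.}
For $j<k$, by \eqref{e:f2} and \eqref{e:param},
\[
\frac{f_{y_k'}(p)-f_{y_j'}(p)}{(k-j)\sigma}=p_1+O(\sqrt\vartheta/N).
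\]
By monotonicity of $T_\nu$, for small $\vartheta$ the index cannot decrease when we pass from one piece to a later piece.

Let $M_k=\mu(\{y_0,\dots,y_k\})=\nu(\{y_0',\dots,y_k'\})$. For $0\leq k\leq N-1$, Step 2 gives
\begin{equation}\label{e:masses}
\rho(I_0\cup\dots\cup I_k)\leq M_k-c_2m,\qquad\rho(I_0\cup\dots\cup I_{k+1})\geq M_k+c_2m .
\end{equation}
Take $\theta<c_2$. By the first inequality, some point of a piece after $I_k$ has index at most $k$. Hence all points of $(I_0\cup\dots\cup I_k)\setminus F$ have index at most $k$, and this is also trivially true for $k=N$. In particular $T_\nu=y_0$ on $I_0\setminus F$.

If no point of $I_k\setminus F$ had index $k$, then all of $(I_0\cup\dots\cup I_k)\setminus F$ would have index at most $k-1$. This contradicts the second inequality in \eqref{e:masses}. We can thus choose $x_k\in I_k$ with $T_\nu(x_k)=y_k'$, for $1\leq k\leq N$.

\emph{Step 4: a cycle that lowers the cost.}
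The two layers
\begin{align*}
&B(\Gamma(t_0),r_1)\cap\{0<g_0-g_*<\vartheta m\},\\
&B(\Gamma(t_{N+1}),r_1)\cap\{0<g_*-g_N<\vartheta m\}
\end{align*}
have mass at least $C^{-1}\vartheta m$, and $T_\mu$ sends them to $y_0$ and $z_*$ respectively. If $\theta$ is small compared with $\vartheta$, we can choose $x_0$ in the first and $x_{N+1}$ in the second, both outside $F$. Then $T_\nu(x_0)=y_0$ and $T_\nu(x_{N+1})=z_*$.

Now send $x_k$ to $y'_{k-1}$ for $1\leq k\leq N+1$, and send $x_0$ to $z_*$. By cyclical monotonicity, this cannot decrease the cost. The constants $a(\cdot)$ cancel around the cycle, so
\begin{align*}
0\leq{}&\sum_{k=1}^N(g_k-g_{k-1})(x_k)+(g_*-g_N)(x_{N+1})+(g_0-g_*)(x_0)\\
&+\sum_{k=1}^{N-1}\Bigl[(f_{y_k'}-f_{y_k})(x_k)-(f_{y_k'}-f_{y_k})(x_{k+1})\Bigr].
\end{align*}
By \eqref{e:gk} and \eqref{e:param}, the first line is at most $CN\sigma r+2\vartheta m\leq C\sqrt\vartheta\,m$. By \eqref{e:f2}, each term of the second line equals
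\[
\eps_k\bigl(\ell(t_k-t_{k+1})+O(r)\bigr)\leq-\ell\eps .
\]
So the second line is at most $-\ell m/2$. This is a contradiction once $\vartheta$ is fixed small enough, and \eqref{e:Flarge} is proved.

\emph{Conclusion.}
With $\vartheta$ fixed, $m$ is a constant multiple of $N^{-(2d-1)}$. By \eqref{e:Flarge} and \eqref{e:W2small}, there is $C'$ independent of $N$ such that
\[
\|\dist(T_\mu,T_\nu)\|_{L^2(\rho)}^2\geq\frac1{C'}\,N^{-(2d-1)},\qquad W_2(\mu,\nu)^2\leq C'N^{-(6d-2)} .
\]
Thus \eqref{e:holder} fails on $\K_\eta$ for every $\alpha>(2d-1)/(6d-2)$. In particular it fails for $\alpha=1/3$, so \eqref{e:pot} fails too, by \eqref{e:klm2}. Together with Proposition \ref{p:simple}, this completes the proofs of Theorems \ref{t:main} and \ref{t:global}. \qed

\end{document}
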